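# On the Convergence and Complexity of the Perry-Shanno Method for Nonconvex Quartic Polynomials

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unmodified Perry-Shanno memoryless quasi-Newton (PSMQN) method with the weak Wolfe line search. For every polynomial of degree at most four with a bounded initial level set, the gradients tend to zero, whichever Wolfe steps are taken. For quartics that are bounded below and have a bounded Hessian on the convex hull of an enlarged level set, strong Wolfe steps with curvature parameter below $1/3$ give the dimension-free bounds of the gradient method: $O(\varepsilon^{-2})$ iterations, and a linear rate under the Polyak-Łojasiewicz inequality. The degree cannot be raised: for all Wolfe parameters with Armijo constant below $1/2$, the method can fail on a coercive polynomial of degree six in three variables.

**Keywords:** Memoryless Quasi-Newton Method, Nonconvex Optimization, Quartic Polynomial, Global Convergence, Iteration Complexity

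## 1. Introduction

Let $f:R^n\to R$ be continuously differentiable with gradient $g$. For the problem

$$\min\{f(x)\mid x\in R^n\},\tag{1.1}$$

the method of Perry [1] and Shanno [2] generates

$$x_{k+1}=x_k+t_kd_k,\qquad d_1=-g_1,\tag{1.2}$$

$$d_{k+1}=-\frac{y_k^Ts_k}{\|y_k\|^2}g_{k+1}+\left(\frac{y_k^Tg_{k+1}}{\|y_k\|^2}-2\frac{s_k^Tg_{k+1}}{y_k^Ts_k}\right)s_k+\frac{s_k^Tg_{k+1}}{\|y_k\|^2}y_k.\tag{1.3}$$

Here $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and we write $f_k=f(x_k)$. This is the scaled limited memory BFGS method with one stored pair. The steplength usually satisfies the weak Wolfe conditions

$$f_{k+1}\le f_k+\delta t_kg_k^Td_k,\tag{1.4}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k,\tag{1.5}$$

where $0<\delta<\sigma<1$. One often adds

$$g_{k+1}^Td_k\le-\sigma'g_k^Td_k\tag{1.6}$$

with $\sigma'\ge0$. The choice $\sigma'=\sigma$ gives the strong Wolfe conditions.

The convergence theory for convex functions goes back to [2]. Without convexity, Han, Liu and Yin [3] obtained convergence under the hypothesis $\|s_k\|\to0$. Huang, Wu and Yuan [4] raised the question of convergence without this hypothesis. They showed that $\liminf\|g_k\|=0$ when (1.4) is strengthened by a term in $t_k^2\|d_k\|^4$, but did not address the existence of such steps.

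Some restriction on $f$ is necessary for the ordinary line search. With exact steps, (1.3) gives the iterates of the Polak-Ribière method, to which the counterexamples of Powell [5], Dai [6] and Diao [7] apply. Guarantees for general nonconvex functions have therefore been obtained by changing the method, for example by truncation [8], cautious updating [9] or restarts [10].

This paper keeps the direction and the line search, and determines the polynomial degrees for which convergence is guaranteed. We prove four results.

1. If the level set is bounded, $g$ is Lipschitz continuous on it, and $\liminf\|g_k\|>0$, then the search lines converge to a single line (Theorem 3.1).
2. If $f$ is a polynomial of degree at most four with a bounded level set, then $\|g_k\|\to0$ for all steps satisfying (1.4) and (1.5) (Theorem 3.2).
3. If $f$ is a quartic satisfying Assumption C below, and (1.6) also holds with $\sigma'<1/3$, then the method has the classical iteration bounds of the gradient method, up to a factor depending only on $\delta,\sigma,\sigma'$ (Theorem 4.1).
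4. If $\delta<1/2$ and $\sigma'>0$, there is a coercive polynomial of degree six on which a run satisfying (1.4)–(1.6) has $\inf\|g_k\|>0$ (Theorem 5.1).

Polynomials of odd degree have unbounded level sets, so there is no gap between the second and fourth results. The second and third apply to every coercive quartic. Examples are the Rosenbrock, Wood and Powell singular functions tested in [4], the factorization objective $\|XX^T-M\|_F^2$, and the phase retrieval objective $\sum_i((a_i^Tx)^2-b_i)^2$ when the $a_i$ span $R^n$. A Wolfe step may cross the barrier between two wells of a quartic. A small decrease therefore does not force a short step, and [3] does not apply.

Theorem 3.1 has two precedents. Gilbert and Nocedal [8] proved that the changes of direction in a failing conjugate gradient method with nonnegative parameter are square summable. Powell [11] studied collinear limit points for two variables and exact searches.

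Section 2 states the algorithm and its basic identities. Global convergence is proved in Section 3 and the iteration bounds in Section 4. Section 5 contains the counterexample.

## 2. Algorithm

**Algorithm 1** (PSMQN)

Step 0: Choose $x_1$, and put $d_1=-g_1$ and $k=1$.

Step 1: Stop if $g_k=0$. Otherwise take any $t_k>0$ satisfying (1.4) and (1.5).

Step 2: Compute $x_{k+1}$ and $d_{k+1}$ from (1.2) and (1.3).

Step 3: Increase $k$ by one and return to Step 1.

We consider only iterates with $g_k\ne0$, and statements about limits refer to infinite runs. Let $\ell_k$ be the line through $x_k$ with direction $d_k$. Let $\theta_k\in[0,\pi/2]$ be the angle between $\ell_{k-1}$ and $\ell_k$. Put

$$u_k=\frac{d_k}{\|d_k\|},\qquad p_k=-g_k^Tu_k,\qquad \Delta_k=f_k-f_{k+1},\qquad \tau_k=\frac{g_{k+1}^Ts_k}{y_k^Ts_k},$$

$$v_k=g_{k+1}-\tau_ky_k,\qquad N_k=\|v_k\|^2+\tau_k^2\|y_k\|^2,\qquad b_k=y_k^Tg_{k+1}-2\tau_k\|y_k\|^2.$$

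If $p_k>0$, then (1.4) and (1.5) give

$$\Delta_k\ge\delta p_k\|s_k\|,\qquad y_k^Tu_k=\frac{p_k}{1-\tau_k}\ge(1-\sigma)p_k,\qquad -\frac{\sigma}{1-\sigma}\le\tau_k<1.\tag{2.1}$$

**Lemma 2.1** Let $\kappa=(1-\sigma)/\sqrt6$. All $p_k$ are positive, $v_k^Tu_k=0$, and

$$u_{k+1}=\frac{p_{k+1}}{N_k}\left(\frac{b_k}{y_k^Tu_k}u_k-v_k\right),\tag{2.2}$$

$$\sin\theta_{k+1}\le\frac{\sqrt2\,p_{k+1}}{\|g_{k+1}\|},\tag{2.3}$$

$$\kappa p_k\le\frac{y_k^Tu_k}{\sqrt6}\le p_{k+1}\frac{\|y_k\|}{\|g_{k+1}\|}.\tag{2.4}$$

**Proof.** We have $p_1=\|g_1\|>0$. Suppose that $p_k>0$. The definition of $\tau_k$ gives $v_k^Tu_k=0$. Since $g_{k+1}=v_k+\tau_ky_k$ and $b_k=y_k^Tv_k-\tau_k\|y_k\|^2$,

$$\|g_{k+1}\|\le\sqrt{2N_k},\qquad |b_k|\le\sqrt{2N_k}\,\|y_k\|.$$

By (1.3), $d_{k+1}$ is $y_k^Ts_k/\|y_k\|^2$ times the vector in parentheses in (2.2). The inner product of that vector with $g_{k+1}$ is $\tau_kb_k-v_k^Tg_{k+1}=-N_k$. This proves $p_{k+1}>0$ and (2.2).

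Hence $\sin\theta_{k+1}=p_{k+1}\|v_k\|/N_k$, which gives (2.3). Taking norms in (2.2) and using $y_k^Tu_k\le\|y_k\|$, we get $\sqrt{N_k}\,y_k^Tu_k\le\sqrt3\,p_{k+1}\|y_k\|$. Together with (2.1), this gives (2.4). ∎

Inequality (2.4) is a dimension-free counterpart of the trace recursion in [4].

## 3. Global Convergence

We use the same two assumptions as [4].

**Assumption A.** The set $\Omega=\{x\mid f(x)\le f_1\}$ is bounded.

**Assumption B.** The gradient is Lipschitz continuous on $\Omega$ with constant $L$.

For a polynomial, Assumption A implies Assumption B. By (2.1) and Assumption B,

$$\Delta_k\ge\delta(1-\sigma)p_k^2/L.\tag{3.1}$$

Thus $f_k$ decreases to a limit $f^*$, and $p_k\to0$. Also $g_{k+1}^Tu_k\to0$. Indeed, this number is at least $-p_k$, and when it is positive, its square is at most $\|g_{k+1}\|y_k^Tu_k\le\sqrt6\,p_{k+1}\|y_k\|$.

We describe $\ell_k$ by the projector $\Pi_k=I-u_ku_k^T$ and the point $\Pi_kx_k$. Convergence of lines means convergence of these data. Both change by $O(\theta_k)$ from $\ell_{k-1}$ to $\ell_k$, because $\|\Pi_k-\Pi_{k-1}\|=\sin\theta_k$ and $\Pi_{k-1}x_{k-1}=\Pi_{k-1}x_k$.

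A point $x$ on a line with direction $u$ is called a *contact point* of that line if $f(x)=f^*$ and $g(x)^Tu=0$.

**Lemma 3.1** Let Assumptions A and B hold. If $\|g_k\|\ge\varepsilon$ for $i<k\le j$, then

$$\sum_{k=i+1}^j\sin\theta_k\le\frac{\sqrt2}{\varepsilon}\left(\frac{L(f_i-f_j)}{\delta\kappa\varepsilon}+2p_j\right).\tag{3.2}$$

**Proof.** For $i\le k<j$, (2.4) and (2.1) give

$$2p_k-p_{k+1}\le\frac{p_k^2}{p_{k+1}}\le\frac{p_k\|y_k\|}{\kappa\varepsilon}\le\frac{L\Delta_k}{\delta\kappa\varepsilon}.$$

Summation bounds $\sum_{k=i+1}^jp_k$ by the parenthesis in (3.2). Now apply (2.3). ∎

**Theorem 3.1** Let Assumptions A and B hold. If $\liminf\|g_k\|>0$, then $\sum\theta_k<\infty$, the lines $\ell_k$ converge to a line $\ell$, and every accumulation point of $\{x_k\}$ is a contact point of $\ell$.

**Proof.** Lemma 3.1 gives $\sum\theta_k<\infty$, so the lines converge. The last assertion follows from $f_k\to f^*$ and $p_k\to0$. ∎

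The next lemma will exclude an oscillation between two contact points.

**Lemma 3.2** Let $\alpha+\beta=1$, $-1<\beta\le\alpha$, $K\ge0$ and $J=K-\alpha\beta$. For $0<t<3$, define

$$P_0=t(1+\alpha-t),\qquad R_0=t^2+\beta+J,\qquad S_0=\alpha t+J,$$

$$P_1=t(1+\beta-t),\qquad R_1=t^2+\alpha+J,\qquad S_1=\beta t+J.$$

There are $\mu_0,\mu_1>0$ and $0\le c_0<c_1$, independent of $t$, such that

$$\mu_0P_0\le\mu_1R_0+c_0S_0\ \text{ if }S_0\ge0,\qquad \mu_1P_1+c_1S_1\le\mu_0R_1\ \text{ if }S_1\ge0.\tag{3.3}$$

**Proof.** In the first two cases we take $\mu_0=\mu_1=1$ and examine

$$E_0=R_0+cS_0-P_0=2t^2-(1+\alpha-c\alpha)t+\beta+(1+c)J,$$

$$E_1=R_1-cS_1-P_1=2t^2-(1+\beta+c\beta)t+\alpha+(1-c)J.$$

*Case 1: $\beta+2J>1/8$.* For $c=1$ we have $E_0\ge\beta+2J-1/8>0$. The discriminant of $E_1$ is $(2\beta-1)(2\beta+7)\le0$. Take $c_1=1$ and $c_0$ slightly smaller.

*Case 2: $\beta+2J\le1/8$ and $K\ge\alpha^2\beta$.* For $c=2$ we have $E_0=2t^2-\beta t+\beta+3J$. If $\beta\le0$, then $J\ge-\beta$, so $E_0\ge0$. If $\beta>0$, then $J\ge-\alpha\beta^2\ge-\beta/4$. Hence $E_0\ge\beta/4-\beta^2/8\ge0$, and also $\beta\le1/4$. In both situations $(1+3\beta)^2\le4<8(\alpha-J)$, so $E_1$ has a positive minimum. Take $c_0=2$ and $c_1$ slightly larger.

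*Case 3: $K<\alpha^2\beta$.* Here $\beta>0$. Put $A=\alpha^2+K/2$ and $B=\beta^2+K/2\le A$, and take $\mu_0=\alpha/A$, $\mu_1=\beta/B$. With $e=t-\beta$ we have $S_0=\alpha e+K$ and

$$\mu_1R_0-\mu_0P_0=\frac{e(\beta e-K)}{B}+\frac{tS_0}{A}\ge-\frac{K}{\alpha B}S_0.$$

With $e=t-\alpha$ we have $S_1=\beta e+K$ and

$$\mu_0R_1-\mu_1P_1=\frac{e(\alpha e-K)}{A}+\frac{tS_1}{B}\ge\frac{\alpha-K/\beta}{B}S_1.$$

For $e\le0$, the last inequality holds because the first term is nonnegative and $t\ge\alpha-K/\beta$. For $e>0$, it holds because $eS_1/B\ge eK/A$. Take $c_0=K/(\alpha B)$ and $c_1=(\alpha-K/\beta)/B$. Then $c_1-c_0=(\alpha^2\beta-K)/(\alpha\beta B)>0$. ∎

**Theorem 3.2** Let $f$ be a polynomial of degree at most four, and let Assumption A hold. Then every infinite run of Algorithm 1 satisfies

$$\lim_{k\to\infty}\|g_k\|=0.$$

**Proof.** On a line that meets $\Omega$, the function $f$ is a coercive polynomial of degree at most four. Such a line has at most two contact points. If it has two, then $f-f^*=c(t-t')^2(t-t'')^2$ on it, with $c>0$. In that case $f$ is convex along all nearby lines in a neighborhood of either contact point.

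*Part 1: $\liminf\|g_k\|=0$.* Suppose that $\|g_k\|\ge\varepsilon>0$ for all $k$, and let $\ell$ be the line of Theorem 3.1. Since $p_k\to0$, there are $k_m\to\infty$ with $p_k\le p_{k_m}$ for all $k\ge k_m$. By (2.4), the ratios $p_{k+1}/p_k$ are bounded away from zero. After a diagonal extraction, we have for each fixed $i\ge0$ and $k=k_m+i$

$$p_k/p_{k_m}\to\bar p_i\in(0,1],\qquad\tau_k\to\bar\tau_i\le1,\qquad x_k\to\bar x_i.$$

Inequality (2.4) also shows that $g(\bar x_{i+1})\ne g(\bar x_i)$. So $\ell$ has two contact points $X,Y$, the $\bar x_i$ alternate between them, and $u_k^Tu_{k+1}\to-1$.

Name the points so that $\|g(Y)\|\le\|g(X)\|$, and put

$$w=g(Y)-g(X),\qquad\beta=\frac{w^Tg(Y)}{\|w\|^2},\qquad\alpha=1-\beta,\qquad K=\frac{2\|g(Y)-\beta w\|^2}{\|w\|^2}.$$

Then $\beta\le\alpha$. If $\bar x_i=X$, let $(P,R,S)$ be $(P_0,R_0,S_0)$ at $t=2\bar\tau_i-\beta$. If $\bar x_i=Y$, let it be $(P_1,R_1,S_1)$ at $t=2\bar\tau_i-\alpha$. Substitution gives

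$$b_k\to-t\|w\|^2,\qquad N_k\to\tfrac12R\|w\|^2,\qquad v_k^Tg_k\to\tfrac12S\|w\|^2,\qquad 2(1-\bar\tau_i)t=P.$$

Here $R$ is bounded away from zero, uniformly in $i$, since $N_k\ge\varepsilon^2/2$. The inner product of (2.2) with $u_k$ yields

$$\bar p_i=\bar p_{i+1}P/R.\tag{3.4}$$

Thus $t>0$ and $\bar\tau_i<1$. This means $0<t<1+\alpha$ at $X$ and $0<t<1+\beta$ at $Y$. In particular, $\beta>-1$ and $t<3$.

Next we compute the decrease over two steps. By (2.2), the point

$$\hat x=x_{k+2}+\|s_{k+1}\|p_{k+1}v_k/N_k$$

lies on $\ell_k$, and

$$f(\hat x)-f_{k+2}=p_{k+1}\bigl(\|X-Y\|S/R+o(1)\bigr).$$

The derivative of $f$ along $u_k$ is $O(p_{k_m})$ at $x_k$. The same holds at $\hat x$, because (2.3) gives $g(\hat x)^Tu_k=-p_{k+2}+O(p_{k+1}+p_{k+2})$. Both points tend to $\bar x_i$, and the derivative is monotone between them. Hence $f_k-f(\hat x)=o(p_{k_m})$.

After a further extraction, $\Delta_k/(\|X-Y\|p_{k_m})$ therefore has a limit $D_i$, and

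$$D_i\ge\delta\bar p_i,\qquad D_i+D_{i+1}=\bar p_{i+1}S/R.\tag{3.5}$$

So $S>0$ and the sequence $\{D_i\}$ is bounded.

For $\bar x_i=Y$, put $V_i=\mu_1\bar p_i+c_0D_i>0$. By (3.3)–(3.5),

$$V_{i+2}\ge\mu_0\bar p_{i+1}-c_0D_{i+1}\ge\mu_1\bar p_i+c_1D_i=V_i+(c_1-c_0)D_i.$$

Since $V_i\le(\mu_1/\delta+c_0)D_i$, the $V_i$ grow geometrically. This contradicts their boundedness.

*Part 2: $\limsup\|g_k\|=0$.* Suppose that $\|g_k\|\ge\varepsilon>0$ infinitely often. By Part 1, for each large $m$ there are arbitrarily late indices $i<j$ with

$$\|g_i\|,\ \|g_{j+1}\|<1/m\le\|g_k\|\quad(i<k\le j),\qquad\max_{i<k\le j}\|g_k\|\ge\varepsilon.$$

Choose them with $i\ge m$ and so late that (3.2), applied with $1/m$ in place of $\varepsilon$, gives $\sum_{k=i+1}^j\theta_k\le1/m$. Along a subsequence, the lines $\ell_i,\dots,\ell_j$ converge uniformly to one line, and $x_i,\dots,x_{j+1}$ approach its contact points uniformly. There are thus two contact points $X,Y$, with $g(X)=0\ne g(Y)$. After shortening the range of indices, we may assume that

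$$x_i,\ x_{j+1}\to X,\qquad x_{i+1},\dots,x_j\to Y\ \text{ uniformly}.$$

By (2.4), $p_i=O(p_{i+1})$ and $p_{k+1}\ge2p_k$ for $i<k<j$. Then (2.3) gives $\sum_{k=i+1}^j\theta_k=O(p_j)$. So $x_{j+1}$ is within $O(p_j)$ of a point $\hat x\in\ell_i$. Since $g(X)=0$, and $f$ is convex along $\ell_i$ near $X$,

$$f_{j+1}\ge f(\hat x)-o(p_j)\ge f_i-p_i\|\hat x-x_i\|-o(p_j)\ge f_j-o(p_j).$$

This contradicts $\Delta_j\ge\delta p_j\|s_j\|$, because $\|s_j\|\to\|X-Y\|$. ∎

## 4. Iteration Complexity

In this section the steps also satisfy (1.6) with $\sigma'<1/3$. The letter $C$ denotes constants depending only on $\delta,\sigma,\sigma'$. Assumptions A and B are replaced by the following.

**Assumption C.** The function $f$ is a polynomial of degree at most four, and $F=f_1-\inf f$ is finite. Moreover, $\|\nabla^2f\|\le L$ on the convex hull of $\Omega'=\{x\mid f(x)\le f_1+F\}$.

Every coercive quartic satisfies this for some $L$. Inequality (3.1) remains valid. For $x\in\Omega'$, Taylor's formula and continuity show that the segment from $x$ to $x-g(x)/L$ stays in $\Omega'$. Hence

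$$\|g(x)\|^2\le2L(f(x)-\inf f)\le4LF\qquad(x\in\Omega').\tag{4.1}$$

In the same way, $\Omega'$ contains the ball of radius $\frac12\sqrt{F/L}$ about each point of $\Omega$. So $g$ is $L$-Lipschitz within that distance of the convex hull of $\Omega$.

The first lemma shows that the gradient is nearly affine on the low part of a search line.

**Lemma 4.1** Let Assumption C hold, and let $h_k\ge0$ be the coefficient of $t^4$ in $f(x_k+ts_k)$. For all real $t$,

$$|f(x_k+ts_k)-f_k-h_kt^2(t-1)^2|\le C\Delta_k(1+|t|)^3,\tag{4.2}$$

$$\|g(x_k+ts_k)-g_k-ty_k\|\le C\sqrt{L(h_k+\Delta_k)}\;|t(t-1)|(1+|t|).\tag{4.3}$$

**Proof.** The polynomial inside the modulus in (4.2) has degree at most three. By (1.4)–(1.6), its values and derivatives at $0$ and $1$ are at most $\Delta_k/\delta$ in modulus. Its coefficients are therefore bounded by $C\Delta_k$, which proves (4.2).

Put $E=h_k+\Delta_k$ and $G(t)=g(x_k+ts_k)=\sum_{i=0}^3G_it^i$. The vector in (4.3) equals $t(t-1)(G_2+(1+t)G_3)$. It suffices to bound $G_2$ and $G_3$ by $C\sqrt{LE}$. We estimate coefficients through the scalar cubics $w^TG$ with $\|w\|=1$, so the dimension does not enter.

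By (4.2), $f(x_k+ts_k)-f_k\le C_1ER^4$ for $|t|\le R$ and $R\ge1$, with a constant $C_1$. If $C_1E\le F$, take $R=(F/(C_1E))^{1/4}$. Then (4.1) gives $\|G\|\le2\sqrt{LF}$ on $[-R,R]$. Hence

$$\|G_2\|,\ \|G_3\|\le C\sqrt{LF}/R^2\le C\sqrt{LE}.$$

If $C_1E>F$, take $R=c\sqrt{F/E}\le1$ with a small constant $c$. For $e\in\{0,1\}$ and $|t-e|\le R$,

$$f(x_k+ts_k)\le f_k+C(\Delta_kR+h_kR^2)\le f_k+F,$$

where we used $\Delta_k\le F$. So $\|G\|\le2\sqrt{LF}$ on both intervals. It follows that $\|G(e)\|,\|G'(e)\|\le C\sqrt{LE}$. Hermite interpolation gives the required bound. ∎

We now isolate the steps that can reduce the gradient norm substantially. Put

$$\chi=\max\left\{\frac{2\sigma}{1+\sigma},\frac{2\sigma'}{1-\sigma'}\right\}<1.$$

By (2.1) and (1.6),

$$\tau_k<\tfrac14,\qquad\left|\frac{2\tau_k}{1-2\tau_k}\right|\le\chi.\tag{4.4}$$

Fix $q\in(1,1/\chi)$, and then $\nu>0$ with $\nu^2+q^{-2}\le1$ and $8\nu\le\log(1+\kappa^2/2)$. Put

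$$\eta=(1-\chi)\nu,\qquad r_k=\frac{\|y_k\|}{\|g_k\|},\qquad a_k=-\frac{g_k^Ty_k}{\|y_k\|}.$$

Step $j$ is called *falling* if $\eta\le r_j\le4$ and $a_j\ge\nu\|g_j\|$. For such a step, let $i(j)$ be the largest $i<j$ with $r_i\ge\eta$, or $1$ if there is none. Given $\zeta>0$, call the step *paid* if

$$L(f_{i(j)}-f_{j+1})\ge\zeta\|g_j\|^2.$$

Each index belongs to at most two of the intervals $[i(j),j]$.

**Lemma 4.2** Let Assumption C hold. For every $\xi>0$ there is $\zeta\in(0,1/2]$, depending only on $\xi,\delta,\sigma,\sigma'$, such that every unpaid falling step $j$ has $j\ge2$ and one of the following properties.

(a) Step $j-1$ is falling, $a_{j-1}\ge qa_j$, and $\|g_j\|^2\le(1-\eta^2)\|g_{j-1}\|^2$.

(b) We have $r_{j-1}\le\xi$ and $\|g_{j+1}\|\ge\frac\delta2\|g_j\|$. If step $j+1$ is also falling and unpaid, then $\|g_{j+2}-g_j\|\le\xi\|g_j\|$.

**Proof.** Suppose not. Take a sequence of counterexamples, in any dimensions, with $\zeta\to0$. Limits refer to this sequence, and we pass to subsequences freely.

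Scaling $x$ and $f$ preserves the search rays and the line search conditions. We may therefore assume that $L=\|g_j\|=1$. Then $F\ge1/2$, so $g$ is $1$-Lipschitz within distance $1/3$ of the convex hull of $\Omega$. By (2.1) and (3.1),

$$f_{i(j)}-f_{j+1}\to0,\qquad p_j\to0,\qquad\Lambda:=p_j\|s_j\|\to0.$$

Also $\eta\le\|y_j\|\le4$ and $\|s_j\|\ge\eta$. Since $p_1=\|g_1\|$, we have $j\ge2$, and thus $\Delta_{j-1}\to0$.

Write $s_j=\rho s_{j-1}+z$ with $z\perp s_{j-1}$. By (2.3), $\|z\|\le\sqrt2\Lambda\to0$. So $\rho\ne0$, and by (2.2) it has the sign of $b_{j-1}$.

*Case 1: $\rho$ is bounded, or $|\rho|\to\infty$ and $h_j\to0$.* We claim that

$$y_j=\rho y_{j-1}+o(1).\tag{4.5}$$

If $\rho$ is bounded, put $t=1+\rho$. At the point $x_{j-1}+ts_{j-1}=x_{j+1}-z$, the function value is $f_{j+1}+o(1)$ and the gradient is $g_{j+1}+o(1)$. Then (4.2) gives $h_{j-1}t^2(t-1)^2\to0$, and (4.3) gives (4.5).

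In the other situation, use $x_{j-1}=x_j-s_j/\rho+z/\rho$. Inequality (4.3) at $t=-1/\rho$ gives $g_{j-1}=g_j-y_j/\rho+o(1/|\rho|)$. This is again (4.5).

Put $Y=\|y_{j-1}\|$ and $\omega=g_j^Ty_{j-1}/Y$. By (4.5),

$$\nu\le a_j=-\operatorname{sign}(b_{j-1})\,\omega+o(1).$$

So $\omega$ and $b_{j-1}/Y=\omega-2\tau_{j-1}Y$ have opposite signs. This means that $\omega/Y$ lies between $0$ and $2\tau_{j-1}$. Since $a_{j-1}=Y-\omega$, (4.4) gives $|\omega|\le\chi a_{j-1}$. Eventually, therefore,

$$a_{j-1}\ge qa_j\ge q\nu,\qquad(1-\chi)a_{j-1}\le Y\le(1+\chi)a_{j-1}.$$

Moreover, $\|g_{j-1}\|^2=1-\omega^2+a_{j-1}^2\le a_{j-1}^2/\nu^2$. So step $j-1$ is falling, and

$$\|g_j\|^2=\|g_{j-1}\|^2-Y(2a_{j-1}-Y)\le(1-\eta^2)\|g_{j-1}\|^2.$$

Thus (a) holds, a contradiction.

*Case 2: $|\rho|\to\infty$ and $h_j$ is bounded away from zero.* Let $w(t)$ be an affine vector function whose coefficients tend to zero, and put $\psi(t)=f(x_j+ts_j+w(t))$. On $[0,1]$, (4.3) gives $\|g(x_j+ts_j)\|\le C(1+\sqrt{h_j})$. Hence $\psi(t)-f(x_j+ts_j)=o(h_j)$ there. By (4.2),

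$$(\psi(t)-f_j)/h_j\to t^2(t-1)^2\quad\text{coefficientwise}.\tag{4.6}$$

We will use the following consequence three times.

(W) *If $x=x_j+ts_j+w(t)$ is an iterate with $f(x)\le f_j+o(1)$, then either $t\to0$ and $g(x)-g_j\to0$, or $t\to1$ and $g(x)-g_{j+1}\to0$.*

The alternative for $t$ follows from (4.6). Put $x'=x_j+ts_j$ and $U=\sqrt{h_j}\,|t(t-1)|$. By (4.3), $\|g(x')\|\le C(1+U)$. Since $x-x'\to0$, (4.2) gives $U^2\le o(1)(1+U)$. So $U\to0$, and (4.3) gives $g(x)=g_j+ty_j+o(1)$. This proves (W).

First apply (W) to $x_{j-1}=x_j-s_j/\rho+z/\rho$. It shows that $y_{j-1}\to0$. Thus $r_{j-1}\to0$, and $p_{j-1}=o(p_j)$ by (2.4).

Next fix $c>0$ with $4c<\min\{\eta,\kappa/2\}$. Call an index $l$ *near* if $\|x_l-x_j\|\le\|s_j\|/2$ and $\|g_l-g_j\|\le c$. Let $m\ge0$ be least such that $m+1,\dots,j$ are all near. Then $m<j-1$. For $m<l<j$ we have $r_l<\eta$, and $p_{l+1}\ge2p_l$ by (2.4). If $m=0$, then $1/2\le p_1\le p_j$, which is impossible. So $m\ge1$, $i(j)\le m$ and $f_m\le f_j+o(1)$. By (2.3),

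$$\sum_{l=m+1}^{j-1}\theta_l=o(p_j),\qquad\sin\theta_j\le\sqrt2\,p_j.$$

For $m<l\le j$, the lines $\ell_{l-1}$ and $\ell_l$ meet within distance $\|s_j\|/2$ of $x_j$, and the last two meet at $x_j$. Therefore $\ell_m=\{x_j+ts_j+w(t)\}$, where $w(t)\perp s_j$ is affine and

$$\|w(0)\|=o(\Lambda),\qquad\|w'\|\le(\sqrt2+o(1))\Lambda.$$

Apply (W) to $x_m$. Since $m$ is not near, its parameter $\hat t$ tends to $1$, and $g_m$ is bounded. Then (2.4) gives $p_m=O(p_{m+1})=o(p_j)$, so $\psi'(\hat t)=o(\Lambda)$. By (4.6), $\psi$ is convex near $1$. Consequently

$$f_j-o(\Lambda)\le f_m-o(\Lambda)\le\psi(1)\le f_{j+1}+\bigl(\sqrt2\|g_{j+1}\|+o(1)\bigr)\Lambda.$$

Since $\Delta_j\ge\delta\Lambda$, we eventually have $\|g_{j+1}\|\ge\delta/2$.

Finally, suppose that step $j+1$ is falling and unpaid. Then $\Delta_{j+1}\to0$. By (2.1) and (2.3), the distance from $x_{j+2}$ to $\ell_j$ tends to zero. Apply (W) to $x_{j+2}$ with a constant $w$. Since $\|y_{j+1}\|\ge\eta\delta/2$, we obtain $g_{j+2}-g_j\to0$. Thus (b) holds, a contradiction. ∎

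**Theorem 4.1** Let Assumption C hold, and let the steps of Algorithm 1 also satisfy (1.6) with $\sigma'<1/3$. There is a constant $C$, depending only on $\delta,\sigma,\sigma'$, such that after $T\ge1$ steps

$$\min_{k\le T+1}\|g_k\|^2\le\frac{CLF}{T}.\tag{4.7}$$

If, in addition, $\|g_k\|^2\ge2\mu(f_k-\inf f)$ for some $\mu>0$ and all $k\le T+1$, then

$$f_{T+1}-\inf f\le F\exp\left(1-\frac{\mu T}{CL}\right).\tag{4.8}$$

**Proof.** We may assume that $g_{T+1}\ne0$. Put $\gamma=\kappa^2/(1+\kappa^2/2)$ and

$$\Phi_k=\log\frac{\|g_{k+1}\|^2}{\|g_k\|^2}-\gamma\log\frac{r_k}{\kappa}-4\nu.$$

By (2.4), $\kappa p_k/\|g_k\|\le r_kp_{k+1}/\|g_{k+1}\|$. Since $p_1=\|g_1\|$ and $p_{T+1}\le\|g_{T+1}\|$, we have $\prod_{k\le T}r_k\ge\kappa^T$. Hence

$$\sum_{k=1}^T\Phi_k\le\log\frac{\|g_{T+1}\|^2}{\|g_1\|^2}-4\nu T.\tag{4.9}$$

We now bound this sum from below. If step $k$ is not falling, then $r_k<\eta$, or $r_k>4$, or $a_k<\nu\|g_k\|$. In each case

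$$\frac{\|g_{k+1}\|^2}{\|g_k\|^2}=1+r_k^2-\frac{2r_ka_k}{\|g_k\|}\ge1+\frac{r_k^2}{2}-2\nu.$$

The logarithm of the right side is at least $\log(1+r_k^2/2)-4\nu$. The function $\log(1+r^2/2)$ is nonnegative and convex in $\log r$, with slope $\gamma$ at $r=\kappa$. By the choice of $\nu$, such a step has

$$\Phi_k\ge\max\{0,\ \gamma\log(\kappa/r_k)-8\nu\}.\tag{4.10}$$

Call a falling step *linked* if it is unpaid and has property (a). The falling steps up to $T$ split into chains $j,\dots,e$. The head $j$ of a chain is not linked, and it is followed by a maximal string of linked steps. With $C_0=\gamma\log(4/\kappa)+4\nu$, each chain satisfies

$$\sum_{k=j}^e\Phi_k\ge-\log\frac{\|g_j\|^2}{\|g_{e+1}\|^2}-C_0(e-j+1).\tag{4.11}$$

Choose $\xi\in(0,\eta^2)$ so small that $\gamma\log(\kappa/\xi)-8\nu\ge2\log(2/\delta)+2C_0$, and take $\zeta$ from Lemma 4.2.

Suppose that the head is unpaid. Then it has property (b). If $e\ge j+2$, property (a) at $j+1$ and $j+2$ gives $\|g_{j+2}\|\le(1-\eta^2)\|g_j\|$, contrary to (b). So $e\le j+1$, and (b) gives $\|g_{e+1}\|\ge\frac\delta2\|g_j\|$. Step $j-1$ has $r_{j-1}\le\xi$ and is not falling. By (4.10) and (4.11), $\sum_{k=j-1}^e\Phi_k\ge0$. Different chains use different steps $j-1$.

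For a chain with a paid head, we use

$$q^{e-j}\nu\|g_e\|\le q^{e-j}a_e\le a_j\le\|g_j\|,\qquad\|g_{e+1}\|\le5\|g_e\|.$$

These inequalities bound its length by $C(1+\log^+(\|g_j\|/\|g_{e+1}\|))$, where $\log^+=\max\{\log,0\}$. Combining (4.9)–(4.11), we obtain

$$4\nu T\le\log\frac{\|g_{T+1}\|^2}{\|g_1\|^2}+C\sum_{\text{paid heads }j}\left(1+\log^+\frac{\|g_j\|^2}{\|g_{e+1}\|^2}\right).\tag{4.12}$$

Let $\varepsilon=\min_{k\le T+1}\|g_k\|$. By (4.1), the first term on the right is at most $2LF/\varepsilon^2$. Each summand is at most $\|g_j\|^2/\varepsilon^2$. The sum of $\|g_j\|^2$ over paid steps is at most $2LF/\zeta$. This proves (4.7).

For (4.8), put $E_k=f_k-\inf f$ and $w_j=\|g_j\|^2/(2\mu E_j)\in[1,L/\mu]$. The first term on the right of (4.12) is at most $L/\mu$. Each summand is at most $w_j+\log(E_j/E_{e+1})$. For a paid step,

$$\log\frac{E_{i(j)}}{E_{j+1}}\ge\log\left(1+\frac{2\zeta\mu w_j}{L}\right)\ge\frac{\zeta\mu w_j}{L}.$$

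The chains are disjoint, and each index lies in at most two intervals $[i(j),j]$. Hence $T\le C(L/\mu)(1+\log(F/E_{T+1}))$, which is (4.8). ∎

**Remark.** Theorem 4.1 also covers the Polak-Ribière and Hestenes-Stiefel methods when each step goes to the first local minimizer on the ray. Then $\tau_k=0$, and (2.2) is their direction. The quartic $f(x_k+ts_k)$ is monotone on $[0,1]$, so Markov's inequality gives $-g_k^Ts_k\le16\Delta_k$. Under Assumption C, (4.7) and (4.8) thus hold for these methods with an absolute constant. The constant $C$ is not explicit, and we do not claim that the bound $1/3$ on $\sigma'$ is sharp.

## 5. A Counterexample of Degree Six

The idea of cycling near a line while the transverse coordinates decay geometrically is due to Powell [5]. We use three contact points, which a polynomial of degree six can provide.

**Theorem 5.1** Let $0<\delta<1/2$, $\delta<\sigma<1$ and $\sigma'>0$. There are a coercive polynomial of degree six on $R^3$ and an infinite run of Algorithm 1, satisfying (1.4)–(1.6), such that $\inf_k\|g_k\|>0$.

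**Proof.** *The polynomial.* Choose $\rho\in(0,1)$ with $\rho/(1+\rho)>\delta$. For a small $\beta>0$, put

$$\alpha=1-\beta,\qquad A=(-\alpha,\sqrt{\rho\beta})^T,\qquad B=(\beta,\sqrt{\rho\beta})^T,$$

$$\lambda=\frac{\|B\|^2}{\alpha\beta},\qquad\omega=\frac{\lambda\|A\|^2}{\alpha},\qquad M=\frac{\rho\beta}{\|B\|^2},\qquad Q=\frac{A^TB}{\alpha}.$$

As $\beta\to0$, we have $\lambda,\omega\to\rho$, $M\to1$ and $Q\to0$. Fix $\beta$ so that

$$\frac\beta\alpha\le\sigma',\qquad\omega<1,\qquad\frac{\lambda(M+Q)}{1+\omega}>\delta,\qquad\frac{\omega M-Q}{1+\omega}>\delta.\tag{5.1}$$

Let $\xi^*=-1/\sqrt3$. Let $a:R\to R^2$ be the even polynomial of degree at most four with $a(0)=A$, $a(1)=B$ and $a(\xi^*)=0$. For $(\xi,z)\in R\times R^2$, define

$$f(\xi,z)=h(\xi)+a(\xi)^Tz+\|z\|^2+\|z\|^6,\qquad h(\xi)=\xi^2(\xi^2-1)^2.\tag{5.2}$$

The leading form is $\xi^6+\|z\|^6$, so $f$ is coercive.

*The run.* The point $(\xi^*,0)$ is stationary. Its Hessian is nonsingular, because the Schur complement $h''(\xi^*)-\|a'(\xi^*)\|^2/2$ is negative. For small $\varepsilon>0$ and $w\in R^2$ with $\|w\|\le\sqrt\varepsilon$, let $x_1$ be the nearby point with $g_1=-\varepsilon(1,w)$.

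We write $\ell_k$ as the graph of an affine function $z_k(\xi)$. Let $\xi_k$ be the first coordinate of $x_k$, and put

$$\phi_k(\xi)=f(\xi,z_k(\xi)),\qquad q_k=\phi_k'(\xi_k),\qquad\varepsilon_k=\|z_k\|+|q_k|,$$

where $\|z_k\|$ is the norm of the coefficients. Initially,

$$z_1(\xi)=(\xi-\xi^*)w+O(\varepsilon),\qquad q_1=-\varepsilon(1+\|w\|^2).$$

Let $X_2,X_3,\dots$ be the periodic sequence $0,1,0,-1,\dots$. Prescribe $\tau_k=0$ for odd $k$ and $\tau_k=\beta$ for even $k$, by choosing $\xi_{k+1}$ near $X_{k+1}$ with

$$\phi_k'(\xi_{k+1})=-\frac{\tau_k}{1-\tau_k}q_k.\tag{5.3}$$

Since $h''(X_{k+1})>0$, this defines $\xi_{k+1}$ smoothly when $\varepsilon_k$ is small.

By (2.2), the next line has direction $(1,z_k')+q_kv_k/((1-\tau_k)b_k)$. The inner product of this vector with $g_{k+1}$ is $q_kN_k/((1-\tau_k)b_k)$. Evaluating $v_k,b_k,N_k$ at $\varepsilon_k=0$, we find

$$q_{k+1}=(m_{k+1}+O(\varepsilon_k))q_k,\qquad z_{k+1}(\xi)-z_k(\xi)=q_{k+1}\bigl((\xi-X_{k+1})W_{k+1}+O(\varepsilon_k)\bigr).\tag{5.4}$$

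The second error is meant coefficientwise, and the constants are as follows.

| Index $j$ | Limit of $b_{j-1}$ | $m_j$ | $W_j$ |
|---|---|---|---|
| $j=2$ | $A^TA$ | $1$ | $A/(A^TA)$ |
| even $j\ge4$ | $\alpha$ | $A^TA/\alpha$ | $A/(A^TA)$ |
| odd $j\ge3$ | $-\beta$ | $-\lambda$ | $(0,\sqrt{\rho\beta})^T/(B^TB)$ |

The sign of $q_k$ is kept at $0$ and reversed at $\pm1$. So each prescribed point lies in the descent direction, and $t_k>0$. Conditions (1.5) and (1.6) follow from (5.3) and (5.1).

For $k\ge2$ we have $q_{k+2}=(-\omega+O(\varepsilon_k))q_k$. For small $\varepsilon$, induction shows that the whole sequence is defined, that $q_k$ decays geometrically, and that $\|z_k-z_1\|+|q_k|=O(\varepsilon)$. Thus $z_k$ converges, uniformly in $w$, to an affine function

$$z_\infty(\xi)=(\xi-\xi^*)w+O(\varepsilon),$$

which is continuous in $w$. For $k\ge2$, the gradient $g_k$ is within $O(\sqrt\varepsilon)$ of $(0,A)$ or $(0,B)$. Hence $\inf\|g_k\|>0$.

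*Choice of $w$.* Near each $X\in\{-1,0,1\}$, the function $f(\xi,z_\infty(\xi))$ has a local minimum with value

$$\mu_X=(X-\xi^*)a(X)^Tw+O(\varepsilon).$$

So $(\mu_1-\mu_{-1},\mu_1-\mu_0)=\Gamma w+O(\varepsilon)$, where

$$\Gamma w=\bigl(2B^Tw,\ (1-\xi^*)B^Tw+\xi^*A^Tw\bigr).$$

The map $\Gamma$ is invertible because $A$ and $B$ are independent. The continuous map $w\mapsto w-\Gamma^{-1}(\mu_1-\mu_{-1},\mu_1-\mu_0)$ is $O(\varepsilon)$, so it sends the disk $\|w\|\le\sqrt\varepsilon$ into itself. By Brouwer's theorem, we can choose $w$ so that the three minima have a common value $f^*$.

*Verification of (1.4).* For $k=1$, we have $\Delta_1\to h(\xi^*)=4/27$ and $g_1^Ts_1\to0$ as $\varepsilon\to0$. So (1.4) holds at the first step.

For $k\ge2$, we have $\|z_k-z_\infty\|=O(|q_k|)$. Also $\xi_k$ is within $O(|q_k|)$ of the corresponding minimizer on the limit line. By (5.4),

$$f_k-f^*=a(X_k)^T(z_k-z_\infty)(X_k)+o(|q_k|)=\sum_{j>k}q_j(X_j-X_k)W_j^Ta(X_k)+o(|q_k|).$$

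Here and below, the errors refer to $\varepsilon\to0$ and are uniform in $k$. For odd $j$ we have $W_j^TA=W_j^TB=M$. Summing the geometric series, we get for odd $k\ge3$

$$\frac{f_{k-1}-f^*}{|q_k|}\to\frac{M}{1-\omega},\qquad\frac{f_k-f^*}{|q_k|}\to\frac{2\omega M}{1-\omega^2}-\frac{Q}{1+\omega},\qquad\frac{f_{k+1}-f^*}{|q_k|}\to\frac{\omega M}{1-\omega}.$$

Moreover, $|q_k/q_{k-1}|\to\lambda$, and $-g_j^Ts_j=|q_j|(1+o(1))$ for all $j\ge2$. Therefore

$$\frac{\Delta_{k-1}}{-g_{k-1}^Ts_{k-1}}\to\frac{\lambda(M+Q)}{1+\omega},\qquad\frac{\Delta_k}{-g_k^Ts_k}\to\frac{\omega M-Q}{1+\omega}.$$

By (5.1), condition (1.4) holds at every step when $\varepsilon$ is small enough. ∎

## 6. References

[1] A. Perry, "A Class of Conjugate Gradient Algorithms with a Two-Step Variable Metric Memory," Discussion Paper 269, Northwestern University, 1977.

[2] D. F. Shanno, "On the Convergence of a New Conjugate Gradient Algorithm," *SIAM Journal on Numerical Analysis*, Vol. 15, No. 6, 1978, pp. 1247-1257.

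[3] J. Y. Han, G. H. Liu and H. X. Yin, "Convergence of Perry and Shanno's Memoryless Quasi-Newton Method for Nonconvex Optimization Problems," *OR Transactions*, Vol. 1, 1997, pp. 22-28.

[4] L. Huang, Q. Wu and G. Yuan, "On the Global Convergence of the Perry-Shanno Method for Nonconvex Unconstrained Optimization Problems," *Applied Mathematics*, Vol. 2, 2011.

[5] M. J. D. Powell, "Nonconvex Minimization Calculations and the Conjugate Gradient Method," *Lecture Notes in Mathematics*, Vol. 1066, Springer, 1984, pp. 122-141.

[6] Y.-H. Dai, "Convergence Properties of the BFGS Algorithm," *SIAM Journal on Optimization*, Vol. 13, No. 3, 2002, pp. 693-701.

[7] R. Diao, "Counterexamples for BFGS-Type Methods under Arbitrary Strong Wolfe Constants," arXiv:2609.09686, 2026.

[8] J. C. Gilbert and J. Nocedal, "Global Convergence Properties of Conjugate Gradient Methods for Optimization," *SIAM Journal on Optimization*, Vol. 2, No. 1, 1992, pp. 21-42.

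[9] F. Mannel, "A Globalization of L-BFGS and the Barzilai-Borwein Method for Nonconvex Unconstrained Optimization," arXiv:2401.03805, 2024.

[10] R. Chan-Renous-Legoubin and C. W. Royer, "A Nonlinear Conjugate Gradient Method with Complexity Guarantees and Its Application to Nonconvex Regression," *EURO Journal on Computational Optimization*, Vol. 10, 2022.

[11] M. J. D. Powell, "On the Convergence of the DFP Algorithm for Unconstrained Optimization When There Are Only Two Variables," *Mathematical Programming*, Vol. 87, 2000, pp. 281-301.
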